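\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cD}{\overline{\mathbb{D}}}
\newcommand{\bD}{\partial\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eig}{\operatorname{eig}}

\title{Two-sided rational Krylov reduction of stable SISO systems:\\
optimized shifts lose at most a factor two in the $H_\infty$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sided rational Krylov projection reduces a linear system by interpolating its transfer function at a set of shifts. For given shifts it guarantees neither stability nor a small error. We determine how far it can be from optimal $H_\infty$ model order reduction when the shifts are optimized. Let a stable single-input-single-output system be given, let $l$ be smaller than its degree, and let $E_l$ be the least $H_\infty$ error of a stable model of order at most $l$, with a feedthrough term allowed. For every $\delta>0$ there are $2l$ shifts in the open right half plane whose reduced system has order $l$, is stable, and has error less than $2E_l+\delta$. In particular, moment matching at suitable shifts satisfies the balanced truncation bound up to $\delta$. With shifts on the imaginary axis (repeated and infinite shifts allowed) we obtain a model of order at most $l$ whose error on the axis is at most $2E_l$. This model is proved to be stable when the $l$th Hankel singular value exceeds $2E_l$. In both settings the factor $2$ is sharp for every $l$. These are existence results, based on the Borsuk--Ulam theorem, and they do not supply an algorithm for the shifts.
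\end{abstract}

\section{Introduction}
Consider the single-input-single-output (SISO) system
\[
\frac{dx(t)}{dt}=Ax(t)+bu(t),\qquad y(t)=c^Hx(t),
\]
where $b,c\in\C^{n}$ and $A\in\C^{n\times n}$ has all its eigenvalues in the open left half plane. Let the columns of $V$ and $W$ span the right and left rational Krylov subspaces with shifts $s_1,\dots,s_l$ and $t_1,\dots,t_l$. The original and the reduced transfer functions are
\begin{equation}\label{eq:tf}
h(s)=c^H(sI-A)^{-1}b,\qquad \tilde h(s)=c^HV(sW^HV-W^HAV)^{-1}W^Hb .
\end{equation}

Model order reduction (MOR) in the $H_\infty$ norm asks for
\begin{equation}\label{eq:E}
E_l:=\min\{\|h-g\|_\infty:\ g \text{ is stable, proper and of degree at most } l\}.
\end{equation}
For large systems this problem is replaced by a search over the shifts. Lin \cite{Lin} derives an explicit formula for $h-\tilde h$ and uses it to formulate the \emph{interpolatory $H_\infty$ norm MOR}
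\begin{equation}\label{eq:I}
\inf_{s_1,\dots,s_l,\,t_1,\dots,t_l}\ \sup_{s\in\iota\R}|h(s)-\tilde h(s)| ,
\end{equation}
which is then treated by a greedy algorithm with shifts $t_j=\overline{s_j}$ on the imaginary axis. Flagg, Beattie and Gugercin \cite{FBG} make a similar replacement, with interpolation points in the right half plane. Both papers report good numerical results. This paper answers the question behind them: how much can be lost when \eqref{eq:E} is replaced by \eqref{eq:I}?

The location of the shifts is part of the question. If they may lie anywhere, the zeros of $h-g$ can serve as shifts for a generic strictly proper $g$ (cf.\ \cite{GVV}), but these zeros may lie among the eigenvalues of $A$. We work in the closed right half plane, where $A-sI$ is always nonsingular and where $h$ can be measured. The difficulty is that $2l$ interpolation conditions use up all the parameters of $\tilde h$. Nothing is left for controlling the poles, and since $\tilde h$ depends nonlinearly on $h$, no Lebesgue constant is available.

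We prove that the loss is a factor $2$ in the worst case, and never more. With shifts in the open right half plane, the factor $2$ is reached, up to an arbitrarily small excess, by a \emph{stable} model of the \emph{same} order (Theorem~\ref{thm:main}). With shifts on the extended imaginary axis, it is reached in the supremum norm on the axis by a model of order at most $l$ (Theorem~\ref{thm:axis}). In that case we prove stability under a gap condition. The factor cannot be lowered for any $l$ (Theorem~\ref{thm:sharp}).

We now review the closest literature. The interpolation property of \eqref{eq:tf} is treated in \cite{Grimme,MA,ABG}. Balanced truncation gives a stable model with error at most $2\sum_{j>l}\sigma_j$, where $\sigma_j$ are the Hankel singular values \cite{Glover}. Truncation with the generalized Gramians that characterize $E_l$ \cite{KB,BDG} comes within a factor $2$ of $E_l$. Neither construction controls where the reduced model interpolates. An $H_2$ optimal model is stable and interpolates at the mirror images of its poles \cite{ML,GAB}, but it is optimal in a different norm.

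In approximation theory, the equioscillation theorem shows that a best real approximant on a real interval is an interpolant. This fails for complex approximation. Trefethen \cite{Tre81} shows that an interpolant on the disk is near-best if its error curve is nearly circular. Jawecki \cite{Jaw} shows, under a nondegeneracy assumption, that best approximants on sufficiently small domains are interpolants. The recent papers \cite{ART,Tre26} describe $2l+1$ interpolation points as the typical behavior of best and near-best approximants. We know of no earlier bound on the ratio of \eqref{eq:I} to \eqref{eq:E} by an absolute constant, valid for all stable systems and with the shifts located as above.

Our proofs borrow several ideas. Antoulas \cite{Ant} and Sorensen \cite{Sor} preserve passivity by interpolating at spectral zeros of the original system; see also \cite{FKLN}. Georgiou \cite{Geo} and Byrnes, Georgiou and Lindquist \cite{BGL} use spectral zeros to describe the analytic interpolants of degree $l$ at $l+1$ given nodes, and the argument in \cite{Geo} is topological. Estimating an interpolant by Gauss quadrature at its nodes goes back to Erd\H{o}s and Tur\'an \cite{ET}. The Borsuk--Ulam theorem is a standard tool in the theory of widths \cite{Pin}. The new step is to let the nodes depend on the unknown interpolant. We fix a good model $g$ and use the spectral zeros of the \emph{difference} $\tilde h-g$. This difference has degree at most $2l$, which matches the number of shifts.

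Section~\ref{sec:pade} relates projections to linearized rational interpolation. Section~\ref{sec:rhp} proves the main theorem, with extensions to prescribed shifts and to irrational functions. Section~\ref{sec:axis} treats the imaginary axis and frequency bands. Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:concl} concludes.

\medskip\noindent{\bf Notation}:
We write $\iota=\sqrt{-1}$. The open right half plane is $\C_+$, its closure in the Riemann sphere is $\overline{\C}_+$, and the open unit disk is $\D$. The set $\PP_m$ consists of the polynomials of degree at most $m$. The degree of a rational function $p/q$ in lowest terms is $\max(\deg p,\deg q)$. The set $\RR_l$ consists of the rational functions of degree at most $l$ without poles in $\overline{\C}_+$. The minimum in \eqref{eq:E} is taken over $\RR_l$ and is attained \cite{Walsh}. We put $\|f\|_\infty=\sup_{s\in\iota\R}|f(s)|$, and call $f$ \emph{real} if $f(\bar s)=\overline{f(s)}$.

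Zeros, nodes and shifts are counted with multiplicity, and the zero function vanishes to every order. An analytic function $F$ is \emph{divisible} by a polynomial $\Omega$ if $F/\Omega$ is analytic on the domain of $F$.

We use two facts on the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $h$ \cite{AAK,Glover}. If a rational function $r$ has at most $j$ poles in the open left half plane, then
\begin{equation}\label{eq:AAK}
\|h-r\|_\infty\ge\sigma_{j+1}.
\end{equation}
Moreover, some $g\in\RR_l$, real if $h$ is real, satisfies
\begin{equation}\label{eq:Glover}
\|h-g\|_\infty\le\sum_{j>l}\sigma_j .
\end{equation}

\section{Two-sided projections and Pad\'e pairs}\label{sec:pade}
Let $\mathbb S=\{s_j\}_{j=1}^k$ and $\mathbb T=\{t_j\}_{j=1}^k$ be lists of shifts in $\overline{\C}_+$, with repetitions allowed. Put $\varphi(s)=\prod(s-s_j)$ and $\psi(s)=\prod(s-t_j)$, where the products run over the finite shifts, and let
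\begin{equation}\label{eq:VW}
V=\big[A^{j}\varphi(A)^{-1}b\big]_{j=0}^{k-1},\qquad
W=\big[(A^H)^{j}\psi(A)^{-H}c\big]_{j=0}^{k-1}.
\end{equation}
These matrices span the combined Krylov subspaces of \cite{Lin}. An infinite shift stands for a standard Krylov step.

We call \eqref{eq:tf} a \emph{projection of order $k$}. It is \emph{regular} if $\det(sW^HV-W^HAV)\not\equiv0$. In that case $V$ and $W$ have full column rank, and $\tilde h$ does not depend on the choice of bases. It is \emph{stable} if $W^HV$ is nonsingular and the Ritz values $\eig((W^HV)^{-1}W^HAV)$ lie in the open left half plane. The projection of order $0$ is $\tilde h=0$, and it counts as regular and stable.

Let $Z$ be the joint list of the $2k$ shifts, and let $\nu$ be the multiplicity of $\infty$ in it. The polynomial $\chi=\varphi\psi$ has degree $2k-\nu$. We call $(p,q)\in\PP_{k-1}\times\PP_k$, with $q\neq0$, a \emph{Pad\'e pair for $Z$} if
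\[
qh-p \text{ is divisible by }\chi,\qquad q(s)h(s)-p(s)=O(s^{k-1-\nu})\quad(s\to\infty).
\]
The following lemma is essentially known (cf.\ \cite{Grimme,GVV,MA}). We include a proof because we have to deduce regularity rather than assume it.

\begin{lemma}\label{lem:pade}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Pad\'e pairs for $Z$ exist, and they all have the same quotient $p/q$. If the projection is regular, then $\tilde h=p/q$.
\item[(b)] Suppose that a Pad\'e pair is coprime and satisfies $\max(\deg p+1,\deg q)=k$. Then, for every splitting of $Z$ into $\mathbb S$ and $\mathbb T$, the matrix $sW^HV-W^HAV$ is nonsingular whenever $q(s)\ne0$. If in addition $\deg q=k$, then $W^HV$ is nonsingular and the Ritz values are the zeros of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a rational function $F(\lambda)$ without poles in $\eig(A)$, put $\mu(F)=c^HF(A)\chi(A)^{-1}b$. Call $\vartheta\in\PP_k$ \emph{orthogonal} if $\vartheta\ne0$ and $\mu(\alpha\vartheta)=0$ for all $\alpha\in\PP_{k-1}$. These are $k$ linear conditions, so an orthogonal $\vartheta$ exists. Define
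\[
e_\vartheta(s)=\mu\Big(\frac{\vartheta(\lambda)}{s-\lambda}\Big),\qquad
p_\vartheta(s)=\vartheta(s)h(s)-\chi(s)e_\vartheta(s)
=\mu\Big(\frac{\vartheta(s)\chi(\lambda)-\chi(s)\vartheta(\lambda)}{s-\lambda}\Big).
\]
The last expression shows that $p_\vartheta$ is a polynomial. Orthogonality gives $e_\vartheta(s)=O(s^{-k-1})$, so $\chi e_\vartheta=O(s^{k-1-\nu})$ and $p_\vartheta\in\PP_{k-1}$. Hence $(p_\vartheta,\vartheta)$ is a Pad\'e pair. For any other Pad\'e pair $(p,q)$, the polynomial
\[
p_\vartheta q-p\vartheta=\vartheta(qh-p)-q(\vartheta h-p_\vartheta)
\]
is divisible by $\chi$ and has degree at most $2k-1-\nu$. It is therefore zero.

Let $y$ be the coefficient vector of $\beta\in\PP_{k-1}$. By \eqref{eq:VW}, for $i=0,\dots,k-1$,
\begin{equation}\label{eq:entries}
\big[(sW^HV-W^HAV)y\big]_i=\mu\big(\lambda^i(s-\lambda)\beta\big),\qquad
[W^Hb]_i=\mu(\lambda^i\varphi),\qquad c^HVy=\mu(\psi\beta).
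\end{equation}
Suppose that the projection is regular. Take $s\notin\eig(A)$ at which the pencil is nonsingular and $\vartheta(s)\ne0$, and put
\[
\beta(\lambda)=\frac{\varphi(\lambda)-\vartheta(\lambda)\varphi(s)/\vartheta(s)}{s-\lambda}\in\PP_{k-1}.
\]
Then $(sW^HV-W^HAV)y=W^Hb$ by \eqref{eq:entries}. Since $(\psi(s)-\psi(\lambda))/(s-\lambda)$ belongs to $\PP_{k-1}$ as a function of $\lambda$, we obtain
\begin{equation}\label{eq:rem}
\tilde h(s)=\mu(\psi\beta)
=h(s)-\frac{\varphi(s)}{\vartheta(s)}\,\mu\Big(\frac{\psi(\lambda)\vartheta(\lambda)}{s-\lambda}\Big)
=h(s)-\frac{\chi(s)}{\vartheta(s)}e_\vartheta(s)=\frac{p_\vartheta(s)}{\vartheta(s)} .
\end{equation}
This proves (a).

Under the hypothesis of (b), the identity $p_\vartheta q=p\vartheta$ makes $(p_\vartheta,\vartheta)$ a polynomial multiple of $(p,q)$. The degree condition forces the multiplier to be constant. Thus every orthogonal polynomial is a constant multiple of $q$. If the pencil is singular at $s$, then by \eqref{eq:entries} some $(s-\lambda)\beta(\lambda)$ is orthogonal, and so $q(s)=0$. In particular the projection is regular and $\tilde h=p/q$. By Cramer's rule, $q$ divides $\det(sW^HV-W^HAV)$, which has degree at most $k$. This gives the last assertion.
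\end{proof}

By orthogonality, $\vartheta(s)e_\vartheta(s)=\mu(\vartheta(\lambda)^2/(s-\lambda))$. With this substitution, \eqref{eq:rem} becomes the remainder formula of \cite{Lin}.

\section{The error bound for shifts in the right half plane}\label{sec:rhp}

\begin{theorem}\label{thm:main}
Let $A$ be stable, let $1\le l<\deg h$, and let $g\in\RR_l$ and $\delta>0$. There are $2l$ distinct shifts in $\C_+$ such that, for every splitting into $l$ right and $l$ left shifts, the projection of order $l$ is stable and
\[
\|h-\tilde h\|_\infty<2\|h-g\|_\infty+\delta .
\]
If $h$ and $g$ are real, then the set of shifts can be chosen closed under conjugation, and $\tilde h$ is real.
\end{theorem}

Let $I_l$ be the infimum of $\|h-\tilde h\|_\infty$ over the stable projections of order $l$ with shifts in $\C_+$. Theorem~\ref{thm:main}, \eqref{eq:AAK} and \eqref{eq:Glover} give the following chain.

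\begin{corollary}\label{cor:chain}
For $1\le l<\deg h$,
\[
\sigma_{l+1}\le E_l\le I_l\le 2E_l\le 2\sum_{j>l}\sigma_j .
\]
For real $h$ the same holds when $E_l$ and $I_l$ are both taken over real models.
\end{corollary}

Three observations may help in reading the theorem.
\begin{enumerate}
\item The constant depends neither on $l$ nor on the system. We assume no symmetry, passivity or normality, and no gap in the Hankel singular values.
\item The competitor $g$ may have a feedthrough term, while $\tilde h$ has none. The factor $2$ covers both the restriction to interpolants and the omission of this term in \eqref{eq:I}.
\item A descriptor system $c^H(sE-A)^{-1}b$ with nonsingular $E$ is covered by passing to $(E^{-1}A,E^{-1}b,c)$.
\end{enumerate}

The core of the proof is a statement on the unit disk.

\begin{theorem}\label{thm:disk}
Let $0\le m\le l$. Let $H$ be analytic in a neighborhood of $\cD$, let $G$ be a rational function of degree at most $m$ without poles in $\cD$, and let
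\[
\gamma>\eta:=\max_{\cD}|H-G| .
\]
Let $\Pi$ be a monic polynomial of degree $l-m+1$ with all zeros in $\cD$. Then there is a rational function $R$ of some degree $k\le l$ such that
\begin{enumerate}
\item[(i)] $R$ has no poles in $\cD$, and $|R-G|<\gamma$ on $\cD$;
\item[(ii)] $H-R$ is divisible by $\Pi$, and $(H-R)/\Pi$ has at least $k+m$ zeros in $\D$.
\end{enumerate}
If $H$, $G$ and $\Pi$ are real, then $R$ can be chosen real.
\end{theorem}

Steps 1--3 prove Theorem~\ref{thm:disk}, and Step 4 deduces Theorem~\ref{thm:main}.

\subsection{{\it Step 1:} Nodes that depend on the interpolant}
For fixed nodes, the linearized interpolation problem has a nonzero solution, because there is one more unknown than there are equations. The same is true for nodes that move with the unknown.

\begin{lemma}\label{lem:BU}
Let $H$ be analytic on an open set $\mathcal U\subset\C$. Let $\mathcal S$ be the unit sphere of $\PP_i\times\PP_l$ in the Euclidean norm of the coefficients. To each $(p,q)\in\mathcal S$ assign a monic polynomial $\Omega_{p,q}$ of degree $i+l+1$ with all zeros in $\mathcal U$. Assume that this assignment is continuous and that $\Omega_{-p,-q}=\Omega_{p,q}$. Then $qH-p$ is divisible by $\Omega_{p,q}$ for some $(p,q)\in\mathcal S$.

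If $\mathcal U$ is closed under conjugation, $H$ is real, and $\Omega_{p,q}$ is real for real $(p,q)$, then $(p,q)$ can be chosen real.
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_{p,q}$. The Hermite interpolant of $qH-p$ at the zeros of $\Omega$ is
\begin{equation}\label{eq:hermite}
\frac1{2\pi\iota}\oint\frac{\Omega(\zeta)-\Omega(z)}{(\zeta-z)\,\Omega(\zeta)}\,(qH-p)(\zeta)\,d\zeta\ \in\PP_{i+l},
\end{equation}
where the contour consists of small circles around these zeros. One contour serves for all nearby pairs, so \eqref{eq:hermite} is continuous in $(p,q)$. It is also odd. By the Borsuk--Ulam theorem, a continuous odd map from the unit sphere of a finite-dimensional real vector space into a real vector space of smaller dimension has a zero. Here the dimensions are $2(i+l+2)$ and $2(i+l+1)$. For real pairs they are $i+l+2$ and $i+l+1$.
\end{proof}

For $w\in\PP_N$ put $w^\#(z)=z^N\overline{w(1/\bar z)}$, so that $w^\#=z^N\overline w$ on $\bD$. The Fej\'er--Riesz theorem \cite[Section 1.2]{Sze} states that a trigonometric polynomial $\Theta\ge0$ of degree at most $N$, with $\Theta\not\equiv0$, equals $|\omega|^2$ on $\bD$ for a unique $\omega\in\PP_N$ with $\omega(0)>0$ and no zeros in $\D$. We call $\omega$ the \emph{spectral factor} of $\Theta$. The polynomial $\omega^\#/\omega(0)$ is monic of degree $N$ and has all zeros in $\cD$. They lie in $\D$ if $\Theta>0$.

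The spectral factor is continuous in $\Theta$. Indeed, if $\Theta_j\to\Theta\not\equiv0$, then the factors $\omega_j$ are bounded, and every limit point is the spectral factor of $\Theta$ by Hurwitz's theorem. By uniqueness, $\omega$ is real if $\Theta(\bar z)=\Theta(z)$.

We now choose the nodes. Write $G=u/v$, where $u,v\in\PP_m$ and $v$ has no zeros in $\cD$. In the real case take $u$ and $v$ real. Put $f=H-G$ and $N=l+m$. For $(p,q)\in\PP_l\times\PP_l$ define
\begin{equation}\label{eq:PQ}
P=pv-uq,\qquad Q=qv,\qquad \Theta=\gamma^2|Q|^2-|P|^2\ \text{ on }\bD,\qquad \tau=\max\{0,-\min_{\bD}\Theta\}.
\end{equation}
Then $P,Q\in\PP_N$, and $P/Q=p/q-G$ when $q\ne0$. Moreover,
\begin{equation}\label{eq:lin}
Qf-P=v\,(qH-p).
\end{equation}
For $\varepsilon>0$, let $\omega$ be the spectral factor of $\Theta+\tau+\varepsilon$, and put
\[
\Omega_{p,q}=\Pi\,\omega^\#/\omega(0).
\]
This polynomial is monic of degree $2l+1$ with zeros in $\cD$. It is continuous and even in $(p,q)$, and in the real case it is real for real pairs. Lemma~\ref{lem:BU} with $i=l$ yields $(p_\varepsilon,q_\varepsilon)\in\mathcal S$ such that $q_\varepsilon H-p_\varepsilon$ is divisible by the corresponding polynomial $\Omega_\varepsilon$.

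Choose a sequence $\varepsilon\to0$ along which $(p_\varepsilon,q_\varepsilon)\to(p,q)\in\mathcal S$ and $\Omega_\varepsilon\to\Omega$. From now on $P,Q,\Theta,\tau$ belong to this limit pair. The polynomial $\Omega$ has $2l+1$ zeros in $\cD$, and the continuity of \eqref{eq:hermite} shows that
\begin{equation}\label{eq:div}
qH-p\ \text{ is divisible by }\ \Omega .
\end{equation}

\subsection{{\it Step 2:} The bound on the circle}
We show that $\Theta\ge0$ and $\Theta\not\equiv0$.

Suppose first that $\Theta+\tau\equiv0$. Then $|P|\ge\gamma|Q|$ on $\bD$. Since $(P,Q)\neq(0,0)$, we have $P\ne0$. The function $Q/P$ has no poles on $\bD$, and $|fQ/P|\le\eta/\gamma<1$ there. Hence the meromorphic function $(Qf-P)/P$ has no zeros or poles on $\bD$ and has winding number $0$. It follows that $Qf-P$ has as many zeros in $\cD$ as $P$, namely at most $N\le2l$. This contradicts \eqref{eq:lin} and \eqref{eq:div}.

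Thus $\Theta+\tau$ has a spectral factor $\omega$, and $\Omega=\Pi\omega^\#/\omega(0)$ by continuity. Suppose that $\tau>0$, and choose $\zeta\in\bD$ with $\Theta(\zeta)=-\tau$. Then $\omega^\#(\zeta)=0$, so $\zeta$ is a node and $P(\zeta)=Q(\zeta)f(\zeta)$. This gives
\[
\Theta(\zeta)\ge(\gamma^2-\eta^2)|Q(\zeta)|^2\ge0,
\]
a contradiction. Hence $\tau=0$ and $\Theta=|\omega|^2\not\equiv0$. In particular $q\ne0$.

\subsection{{\it Step 3:} Cancellation and stability}
Write $p=dp_0$ and $q=dq_0$ with $p_0,q_0$ coprime. Let $R=p_0/q_0$, and let $k$ be its degree. Then $d\in\PP_{l-k}$. Define $P_0,Q_0\in\PP_{k+m}$ and $\Theta_0$ from $(p_0,q_0)$ as in \eqref{eq:PQ}. Since $v$ has no zeros in $\cD$, the polynomials $P_0$ and $Q_0$ have no common zero in $\cD$.

We have $\Theta=|d|^2\Theta_0$, so $\Theta_0\ge0$. Let $d_1\in\PP_{l-k}$ and $\omega_0\in\PP_{k+m}$ be the spectral factors of $|d|^2$ and $\Theta_0$. The operation $\#$ is taken in degree $l-k$ for $d,d_1$, and in degree $k+m$ for $\omega_0,P_0,Q_0$. By uniqueness $\omega=d_1\omega_0$, and hence $\omega^\#=d_1^\#\omega_0^\#$.

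The quotient $d_1^\#/d$ has no poles in $\cD$. In $\D$ this follows from the identity $dd^\#=d_1d_1^\#$, because $d_1$ has no zeros there. On $\bD$ it follows from $|d_1^\#|=|d|$. We may therefore cancel $d$ in \eqref{eq:div} and conclude that
\begin{equation}\label{eq:div0}
q_0H-p_0\ \text{ and }\ Q_0f-P_0\ \text{ are divisible by }\ \Pi\,\omega_0^\# .
\end{equation}

At a zero $\zeta$ of $\omega_0^\#$ we have $P_0(\zeta)=Q_0(\zeta)f(\zeta)$, and therefore
\begin{equation}\label{eq:Qnz}
Q_0(\zeta)\ne0 .
\end{equation}
Such a zero cannot lie on $\bD$, since there it would give $0=\Theta_0(\zeta)\ge(\gamma^2-\eta^2)|Q_0(\zeta)|^2>0$. So all $k+m$ zeros of $\omega_0^\#$ lie in $\D$, and
\begin{equation}\label{eq:strict}
|P_0|<\gamma|Q_0|\quad\text{on }\bD .
\end{equation}

It remains to locate the poles of $R$. Multiplying $\Theta_0=|\omega_0|^2$ by $z^{k+m}$ gives the polynomial identity $\gamma^2Q_0Q_0^\#-P_0P_0^\#=\omega_0\omega_0^\#$. Consequently,
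\[
Q_0\,\big(\gamma^2Q_0^\#-fP_0^\#\big)=\omega_0\omega_0^\#-P_0^\#\,(Q_0f-P_0).
\]
By \eqref{eq:div0}, the right side is divisible by $\omega_0^\#$. By \eqref{eq:Qnz}, so is $\gamma^2Q_0^\#-fP_0^\#$. This function therefore has at least $k+m$ zeros in $\D$. On $\bD$, \eqref{eq:strict} gives
\[
|fP_0^\#|\le\eta|P_0|<\gamma^2|Q_0|=\gamma^2|Q_0^\#| .
\]
By Rouch\'e's theorem, the nonzero polynomial $Q_0^\#\in\PP_{k+m}$ has $k+m$ zeros $a_j$ in $\D$. Then $Q_0$ is a nonzero constant times $\prod_j(1-\overline{a_j}z)$, and it has no zeros in $\cD$.

Hence $R$ has no poles in $\cD$. Since $R-G=P_0/Q_0$, assertion (i) follows from \eqref{eq:strict} and the maximum principle. Assertion (ii) follows from \eqref{eq:div0}. In the real case $(p,q)$ is real, and so is $R$. This proves Theorem~\ref{thm:disk}.\hfill$\square$

\begin{remark}
The free nodes are the zeros in $\D$ of $\gamma^2Q_0Q_0^\#-P_0P_0^\#$, that is, the spectral zeros of $R-G$ at level $\gamma$. If $R=G$ and $k=m=l$, then $P_0=0$, and these nodes are the mirror images of the poles of $R$, each taken twice. This is the $H_2$ optimality condition of \cite{ML,GAB}, so our rule is a deformation of that condition.
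\end{remark}

\subsection{{\it Step 4:} Return to the half plane}
We first translate Theorem~\ref{thm:disk}. The result also shows that any $j$ interpolation points can be prescribed, at the price of comparing with $E_{l-j}$. For example, they may be shifts already selected by a greedy algorithm.

\begin{proposition}\label{prop:prescribed}
Let $0\le m\le l$, $g\in\RR_m$ and $\delta>0$. Let $\xi_1,\dots,\xi_{l-m}$ be finite points of $\overline{\C}_+$. There is a stable projection of some order $k\le l$, with finite shifts in $\overline{\C}_+$, such that $\deg\tilde h=k$ and
\[
\|h-\tilde h\|_\infty<2\|h-g\|_\infty+\delta .
\]
The error $h-\tilde h$ vanishes at $\xi_1,\dots,\xi_{l-m}$ and has at least $k+m$ further zeros in $\C_+$. If $h$ and $g$ are real and the list $\{\xi_j\}$ is closed under conjugation, then $\tilde h$ can be chosen real.
\end{proposition}

\begin{proof}
The map $z=(s-1)/(s+1)$ takes $\overline{\C}_+$ onto $\cD$ and $\infty$ to $1$. It preserves degrees and reality. Transplant $h$ and $g$ to $H$ and $G$. Apply Theorem~\ref{thm:disk} with $\gamma=\eta+\delta$, and let the zeros of $\Pi$ be $1$ and the images of the $\xi_j$. We obtain $r\in\RR_k$ of exact degree $k$ with $\|h-r\|_\infty<\eta+\gamma$ and with the stated zeros. The node $z=1$ gives $r(\infty)=h(\infty)=0$.

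If $k=0$, then $r=0$ is the projection of order $0$. Otherwise $r=p/q$ in lowest terms, with $\deg q=k>\deg p$. We have listed $l+k\ge2k$ finite zeros of $h-r$, and $(p,q)$ is a Pad\'e pair for any $2k$ of them. By Lemma~\ref{lem:pade}, the corresponding projection is stable and $\tilde h=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m=l$ in Proposition~\ref{prop:prescribed}. It gives a strictly proper $r\in\RR_k$ of exact degree $k\le l$ such that $e=h-r$ satisfies
\begin{equation}\label{eq:state}
\|e\|_\infty<2\|h-g\|_\infty+\delta,\qquad e\text{ has at least }l+k\text{ zeros in }\C_+ .
\end{equation}
Note that $e\not\equiv0$, because $\deg h>l$.

If $k<l$, we raise the degree by one. For small $\varepsilon>0$ we have $e(\varepsilon)\ne0$, and
\[
r_\varepsilon(s)=r(s)+\frac{2\varepsilon\,e(\varepsilon)}{s+\varepsilon}
\]
is stable, strictly proper and of degree $k+1$. It is real if $h$ and $r$ are. Its error is
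\[
h(s)-r_\varepsilon(s)=e(s)\frac{s-\varepsilon}{s+\varepsilon}+2\varepsilon\,\frac{e(s)-e(\varepsilon)}{s+\varepsilon}.
\]
Since $|s-\varepsilon|=|s+\varepsilon|$ on the imaginary axis, we get $\|h-r_\varepsilon\|_\infty\le\|e\|_\infty+2\varepsilon\sup_{\C_+}|e'|$. Also $h-r_\varepsilon\to e$ locally uniformly in $\C_+$. By Hurwitz's theorem, $h-r_\varepsilon$ has at least $l+k$ zeros near those of $e$. It has the additional zero $s=\varepsilon$. So for small $\varepsilon$, \eqref{eq:state} holds for $r_\varepsilon$ with $k+1$ in place of $k$. After finitely many such steps we have $k=l$.

Now let $Z$ consist of $2l$ zeros of $e$ in $\C_+$. In the real case choose conjugate pairs first and then real zeros, so that $Z$ is closed under conjugation. By Lemma~\ref{lem:pade}, the projection for $Z$ is stable and $\tilde h=r$.

Finally, the matrices \eqref{eq:VW} are continuous in the shifts. Stability, the equality $\deg\tilde h=l$ and the strict error bound therefore persist under small changes of $Z$. We may thus make the shifts distinct, keeping $Z$ closed under conjugation in the real case. Since $\deg\tilde h=l$, the Pad\'e pairs of the new list are coprime with $\deg q=l$, and Lemma~\ref{lem:pade}(b) applies to every splitting. In the real case, conjugating the coefficients of a Pad\'e pair gives a Pad\'e pair, so $\tilde h$ is real by Lemma~\ref{lem:pade}(a).
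\end{proof}

The poles added near the axis serve only to make the order exactly $l$. If Proposition~\ref{prop:prescribed} gives $k<l$, the smaller model already satisfies the bound.

\subsection{Irrational transfer functions}
If the prescribed node lies inside the disk, no regularity on the boundary is needed. This covers every transfer function in $H_\infty$, such as those of stable delay systems.

\begin{theorem}\label{thm:Hinf}
Let $H$ be bounded and analytic in $\D$. Let $G$ be a rational function of degree at most $l$ without poles in $\cD$, and let $\gamma>\eta:=\sup_\D|H-G|$. Then there is a rational function $R$ of some degree $k\le l$, without poles in $\cD$, such that $\sup_\D|H-R|<\eta+\gamma$ and $H-R$ has at least $l+k+1$ zeros in $\D$.
\end{theorem}

\begin{proof}
Use Step 1 with $m=l$, $\Pi(z)=z$ and $\mathcal U=\D$. This is possible because all nodes lie in $\D$ when $\varepsilon>0$. Let $\langle\cdot\rangle$ denote the mean over $\bD$.

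For the pair $(p_\varepsilon,q_\varepsilon)$ we have $Qf-P=z\omega^\#Y$ with $Y$ bounded and analytic in $\D$. Hence
\[
\Big\langle\frac{\overline P\,(Qf-P)}{|\omega|^2}\Big\rangle=\Big\langle\frac{zP^\#Y}{\omega}\Big\rangle=0 .
\]
By Pythagoras' theorem, $\langle|P/\omega|^2\rangle\le\langle|Qf/\omega|^2\rangle\le\eta^2\langle|Q/\omega|^2\rangle$. Since $|\omega|^2=\Theta+\tau+\varepsilon$, this gives
\[
\Big\langle\frac{(\gamma^2-\eta^2)|Q|^2+\tau}{\Theta+\tau+\varepsilon}\Big\rangle\le1 .
\]
For the limit pair the numerator is positive almost everywhere, because $Q=0$ would imply $\tau>0$. By Fatou's lemma, the inequality holds for the limit pair with $\varepsilon=0$. So $\Theta+\tau\not\equiv0$. If $\tau>0$, the denominator has a zero of order at least two and the quotient is not integrable. Thus $\tau=0$, which replaces Step 2.

With the notation of Step 3, $|Q_0|^2/\Theta_0$ is integrable. A zero of $\Theta_0$ would therefore be a zero of $Q_0$, and then also of $P_0$, which is impossible. So \eqref{eq:strict} holds, and $\omega_0^\#$ has its $k+l$ zeros in $\D$. By Hurwitz's theorem, $qH-p$ is divisible by $z\omega^\#$ in $\D$. The cancellation argument of Step 3 gives \eqref{eq:div0} in $\D$, and \eqref{eq:Qnz} follows. The location of the poles is obtained as before, with Rouch\'e's theorem applied on a circle $|z|=\rho$. Here $\rho<1$ is so close to $1$ that the circle encloses the zeros of $\omega_0^\#$ and $|P_0^\#|<\gamma|Q_0^\#|$ on it.
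\end{proof}

Add any $l-k$ nodes in $\D$, and multiply the numerator and denominator of $R$ by the corresponding linear factors. This exhibits $R$ as a multipoint Pad\'e approximant of type $(l,l)$ with $2l+1$ nodes in $\D$.

\section{The error bound for shifts on the imaginary axis}\label{sec:axis}
The algorithm of \cite{Lin} takes its shifts on the imaginary axis, as do Loewner models built from frequency response data \cite{MA}. In this setting Gauss nodes take the place of spectral zeros. The argument also works on a frequency band.

\begin{theorem}\label{thm:axis}
Let $l\ge1$, and let $J\subset\R$ be a closed interval, bounded or not, with nonempty interior. Let $g$ be a rational function of degree at most $l$ without poles in $\iota J\cup\{\infty\}$, and put
\[
\eta=\max_{\iota J\cup\{\infty\}}|h-g| .
\]
There is a regular projection of some order $k\le l$, with all shifts in the closure of $\iota J$ in the Riemann sphere, whose pencil is nonsingular on $\iota J$ and which satisfies
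\[
\sup_{\iota J}|h-\tilde h|\le2\eta .
\]
If $h$ and $g$ are real and $J=-J$, then one can take $t_j=\overline{s_j}$ for all $j$, and $\tilde h$ is real.
\end{theorem}

The shifts may be repeated, and they may be infinite when $J$ is unbounded. The matrix $W^HV$ may be singular, and stability is not asserted.

\begin{proof}
Write $g=u/v$ in lowest terms, with $u,v$ real in the real case. For $(p,q)$ on the unit sphere of $\PP_{l-1}\times\PP_l$, put
\[
P=pv-uq,\qquad Q=qv,\qquad \Theta(x)=\eta^2|Q(\iota x)|^2-|P(\iota x)|^2 .
\]
Then $\Theta$ is a real polynomial of degree at most $4l$. Let $q_l,u_l,v_l$ be the coefficients of $s^l$ in $q,u,v$. The coefficient of $x^{4l}$ in $\Theta$ is
\[
\kappa=|q_l|^2\big(\eta^2|v_l|^2-|u_l|^2\big).
\]
It is nonnegative, because $u_l=g(\infty)v_l$ and $|g(\infty)|=|h(\infty)-g(\infty)|\le\eta$.

For $\varepsilon>0$ consider the weight
\[
w(x)=\big(\Theta_-(x)+\varepsilon\big)e^{-x^2}\quad\text{on }J,\qquad \Theta_-=\max(-\Theta,0).
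\]
Let $L$ be its monic orthogonal polynomial of degree $2l$. The zeros $x_1,\dots,x_{2l}$ of $L$ are simple and lie in $J$. The Gauss rule with these nodes has positive weights $w_j$ and is exact on $\PP_{4l-1}$ \cite[Sections 3.3 and 3.4]{Sze}. Applying it to $\Theta-\kappa L^2$ gives
\begin{equation}\label{eq:gauss}
\int_J\Theta\,w\,dx=\sum_{j=1}^{2l}w_j\Theta(x_j)+\kappa\int_JL^2w\,dx\ \ge\ \sum_{j=1}^{2l}w_j\Theta(x_j).
\end{equation}

The moments of $w$ are continuous and even in $(p,q)$, and hence so is $\Omega_{p,q}(s)=\prod_j(s-\iota x_j)$. In the real case $w$ is an even function of $x$ for real pairs, so the nodes form $l$ pairs $\pm x_j$ and $\Omega_{p,q}$ is real. Lemma~\ref{lem:BU} with $i=l-1$ gives a pair $(p_\varepsilon,q_\varepsilon)$ for which $q_\varepsilon h-p_\varepsilon$ vanishes at its own nodes $\iota x_j$. At these nodes $P=Q\,(h-g)$, so $\Theta(x_j)\ge0$. By \eqref{eq:gauss}, $\int_J\Theta w\,dx\ge0$. This means that
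\[
\int_J\Theta_-^2\,e^{-x^2}dx\le\varepsilon\int_J\Theta\,e^{-x^2}dx .
\]
The last integral is bounded on the unit sphere. Let $\varepsilon\to0$ along a sequence for which the pairs converge to some $(p,q)$ and the nodes converge in the Riemann sphere to a list $Z'$ of $2l$ points. For the limit pair we get $\Theta\ge0$ on $J$, that is,
\begin{equation}\label{eq:band}
|pv-uq|\le\eta\,|qv|\quad\text{on }\iota J .
\end{equation}
In particular $q\ne0$, since otherwise $p=0$ as well.

The functions $(q_\varepsilon h-p_\varepsilon)/(s+1)^{l-1}$ are analytic in a fixed neighborhood of $\iota\R\cup\{\infty\}$ and converge locally uniformly there. By Hurwitz's theorem their limit vanishes on $Z'$. Write $p=dp_0$ and $q=dq_0$ with $p_0,q_0$ coprime. Put $k=\max(\deg p_0+1,\deg q_0)$, with $k=0$ if $p=0$. Then $d\in\PP_{l-k}$ and
\[
\frac{qh-p}{(s+1)^{l-1}}=\frac{d}{(s+1)^{l-k}}\cdot\frac{q_0h-p_0}{(s+1)^{k-1}} .
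\]
The first factor has at most $l-k$ zeros in the Riemann sphere. Group $Z'$ into $l$ pairs, taking conjugate pairs in the real case. After discarding $l-k$ suitable pairs, we are left with $k$ pairs $(s_j,t_j)$ on whose joint list $Z$ the second factor vanishes.

For $k\ge1$ this says that $(p_0,q_0)$ is a Pad\'e pair for $Z$. By Lemma~\ref{lem:pade}, the projection is regular and $\tilde h=p_0/q_0$. For $k=0$ the same holds by convention. By continuity, \eqref{eq:band} also holds for $(p_0,q_0)$. A zero of $q_0$ in $\iota J$ would then be a zero of $p_0$, so there is none. Hence the pencil is nonsingular on $\iota J$ and $|\tilde h-g|\le\eta$ there. The triangle inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $1\le l<\deg h$. There is a regular projection of order at most $l$, with shifts in $\iota\R\cup\{\infty\}$, such that $\|h-\tilde h\|_\infty\le2E_l$. If $\sigma_l>2E_l$, which holds in particular if $\sigma_l>2\sum_{j>l}\sigma_j$, then this projection has order $l$ and is stable.
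\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:axis} with $J=\R$ and a minimizer $g$ of \eqref{eq:E}. If $\sigma_l>2E_l$, then \eqref{eq:AAK} shows that $\tilde h=p_0/q_0$ has at least $l$ poles in the open left half plane. So $\deg q_0=k=l$, and Lemma~\ref{lem:pade}(b) applies.
\end{proof}

\section{Sharpness of the factor two}\label{sec:sharp}
The lower bound holds for all shifts in the closed half plane and for stable and unstable projections alike. It is not caused by the feedthrough term, since the competitor below has none.

\begin{theorem}\label{thm:sharp}
Let $l\ge1$ and $0<\delta<1$. There are a real, stable, strictly proper rational function $h$ of degree greater than $l$, and a real, strictly proper $g\in\RR_l$, with $\|h-g\|_\infty\le1$ and the following property. Every regular projection of order at most $l$ with shifts in $\overline{\C}_+$ satisfies
\[
\|h-\tilde h\|_\infty\ge2-\delta .
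\]
\end{theorem}

\begin{proof}
We work in the variable $z=(s-1)/(s+1)$ and put $\alpha=\delta/4$.

First we choose a real polynomial $F$ such that $1-\alpha<|F|<1$ on $\cD$ and $F(\bD)$ meets every ray from the origin. For $0<\rho<1$, the function $\arctan(\rho z)$ has real part in $(-\pi/4,\pi/4)$ on $\cD$, and its imaginary part at $z=\pm\iota$ is $\pm\operatorname{artanh}\rho$. Choose $a>0$ with $e^{-a\pi}>1-\alpha$, and then $\rho$ with $2a\operatorname{artanh}\rho>\pi$. The function $\exp(2a\arctan(\rho z)-a\pi/2)$ has modulus in $(1-\alpha,1)$ on $\cD$, and its argument on $\bD$ ranges over an interval longer than $2\pi$. A Taylor polynomial of sufficiently high degree has the same properties, and we take it as $F$.

For an integer $N$ and a number $\kappa>0$, both to be chosen, let
\[
G(z)=4(z^l-1),\qquad \theta(z)=\frac{1-z}{1+\kappa-z},\qquad H(z)=G(z)+\theta(z)F(z^N).
\]
We have $|\theta|\le1$ on $\cD$ and $G(1)=H(1)=0$. So the corresponding $h$ and $g$ are real, stable and strictly proper, and $\|h-g\|_\infty\le1$.

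Let $\mathcal K$ be the set of rational functions $R$ of degree at most $l$ with $|R-G|\le3$ on $\bD$. It does not depend on $N$ or $\kappa$. For $R\in\mathcal K$, the function $R+4=4z^l+(R-G)$ has winding number $l$ on $\bD$. Since it has at most $l$ zeros, $R$ has degree exactly $l$ and no poles in $\cD$.

The pairs $(p,q)$ on the unit sphere of $\PP_l\times\PP_l$ with $|p-Gq|\le3|q|$ on $\bD$ form a compact set, and their quotients are exactly the members of $\mathcal K$. Each quotient has degree $l$, so each pair is coprime and $q$ has no zeros in $\cD$. By compactness, $|q|$ is bounded below on $\cD$ by a positive constant independent of the pair. Hence $U=R-G$ and $U'$ are bounded on $\cD$, uniformly for $R\in\mathcal K$.

Choose $0<\epsilon<1$ such that $|U(z)-U(\zeta)|\le\alpha/2$ for all $R\in\mathcal K$ and all $z,\zeta\in\bD$ at arc distance at most $3\epsilon$. Fix $N>2\pi/\epsilon$. Since $|1-\theta(z)|\le\kappa/|1-z|$, for all small $\kappa$ we have $|1-\theta|\le\alpha/2$ at the points of $\bD$ whose arc distance from $1$ is at least $\epsilon$.

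Now let $R$ be any rational function of degree at most $l$ with
\begin{equation}\label{eq:good}
\sup_{\bD}|H-R|<2-\delta .
\end{equation}
Then $R\in\mathcal K$. Let $\zeta\in\bD$ be a maximum point of $|U|$. Within arc distance $3\epsilon$ of $\zeta$ there is an arc of length $\epsilon$ whose arc distance from $1$ is at least $\epsilon$. On this arc $z^N$ covers all of $\bD$. So the arc contains a point $z$ with $|F(z^N)-U(\zeta)|=|F(z^N)|+|U(\zeta)|$. At this point,
\[
2-4\alpha>|\theta(z)F(z^N)-U(z)|\ge(1-\alpha)+|U(\zeta)|-\frac\alpha2-\frac\alpha2 .
\]
By the maximum principle, $|U|<1-2\alpha$ on $\cD$. Hence $|F(z^N)-U(z)|>\alpha$ on $\cD$.

The function $Y(z)=U(z)/(F(z^N)-U(z))$ therefore satisfies $|Y'|\le C$ on $\cD$, with $C$ independent of $R$ and $\kappa$. We now also require $\kappa C<1$. Then $z+\kappa Y(z)$ is injective on the convex set $\cD$ and has nonzero derivative there. From
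\[
(1+\kappa-z)\,(H-R)(z)=\big(F(z^N)-U(z)\big)\,\big(1-z-\kappa Y(z)\big)
\]
we conclude that \eqref{eq:good} forces $H-R$ to have \emph{at most one} zero in $\cD$. In particular $\deg H>l$, since otherwise we could take $R=H$.

Finally, suppose that a regular projection of order $k\le l$ has error less than $2-\delta$. Its transplant $R$ satisfies \eqref{eq:good}, so $\tilde h$ has degree $l$ and no poles in $\overline{\C}_+$. By Lemma~\ref{lem:pade}(a), $\tilde h=p/q$ for a Pad\'e pair in $\PP_{k-1}\times\PP_k$. Hence $k=\deg q=l$, the pair is coprime, and $q$ has no zeros in $\overline{\C}_+$. Then $h-\tilde h=(qh-p)/q$ vanishes at the $2l$ shifts and once more at $\infty$. This gives $2l+1\ge3$ zeros of $H-R$ in $\cD$, a contradiction.
\end{proof}

The proof shows that demanding just two interpolation points in $\overline{\C}_+$ can already cost a factor arbitrarily close to $2$. By Corollary~\ref{cor:chain}, demanding all $2l+1$ of them (the shifts and $\infty$), together with stability, never costs more.

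\section{Conclusion}\label{sec:concl}
For stable SISO systems and orders $1\le l<\deg h$, we have proved the following.
\begin{enumerate}
\item With shifts in the open right half plane, the value of the interpolatory $H_\infty$ norm MOR problem is at most $2E_l$, even when only stable reduced systems are admitted. It is therefore at most the balanced truncation bound.
\item Any $j\le l$ finite interpolation points in the closed right half plane can be prescribed. A stable projection of order at most $l$ that matches them has error less than $2E_{l-j}+\delta$ for suitable shifts.
\item With shifts on the extended imaginary axis, some regular projection of order at most $l$ has error at most $2E_l$ on the axis. It is stable if $\sigma_l>2E_l$.
\item The factor $2$ in items 1 and 3 is sharp for every $l$.
\end{enumerate}

Our shifts depend on a good model $g$ and are obtained by a topological argument. The results thus justify the search space in \eqref{eq:I}, but they do not prove the convergence of the greedy algorithm of \cite{Lin} or of any other algorithm. Two further questions remain open here. The first is whether shifts on the imaginary axis can always give a stable model within an absolute constant of $E_l$, without a gap condition. The second is whether Theorem~\ref{thm:main} holds for two-sided tangential interpolation of multi-input-multi-output systems, where the directions would have to be chosen together with the shifts.

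\end{document}
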